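# Average Consensus with Arbitrary Privacy Degrees: A Share-Only Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the consensus method of Zhang, Ohlson Timoudas and Dahleh, agent $i$ stores one polynomial of degree $p_i$ and sends one evaluation of it to each neighbor per round, so any $p_i+1$ neighbors can rebuild the agent. That method is guaranteed to reach the average only for equal degrees, and its privacy guarantee covers a single round. We show that, given synchronous rounds and a public schedule, the same memory and messages suffice to reach the exact average in finite time, on every connected graph and for every degree vector. Over the whole run, a fixed passive coalition containing at most $p_i$ neighbors of each remaining agent $i$ learns only the sums that every exact algorithm reveals. Privacy is perfect over prime fields with more elements than agents, and holds up to an arbitrarily small statistical distance over the reals. We also treat an eavesdropper who selects $p_i$ shares of every agent anew in each round. If each $p_i$ is below half the node degree and the field is real or sufficiently large, this eavesdropper can be limited to learning the average if and only if it cannot tap a whole cut. Upper and lower bounds on the running time are given.

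## I. Introduction

Networks of meters, sensors and vehicles often need the average of values that their owners do not wish to reveal. Two requirements then compete.

*Privacy* requires that an agent's messages do not expose its data, even to several neighbors who pool everything they have ever received. *Reliability* requires that those messages contain enough to restore the agent if it loses its memory.

Privacy alone is well understood. Gupta, Katz and Chopra [3] add cancelling random masks along the edges, and obtain perfect privacy against coalitions that do not disconnect the graph. Edge masks also underlie Jain's secure unicast [4] and its extension by Fischer and Parter [5] to eavesdroppers that move between links. The messages of these protocols do not provide a threshold backup of the sender. Secure aggregation protocols do handle failed users, but [6], [7] use a server, and the decentralized scheme [8] uses broadcast channels and correlated keys.

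Zhang, Ohlson Timoudas and Dahleh [1], following their earlier work [2], let one message serve both purposes. An agent's memory is a Shamir polynomial, and its messages are shares of that polynomial. With $2d_{max}-1$ channels, reassigned in every round, they obtain asymptotic average consensus for a common privacy degree [1, Thm. 6]. For different degrees, their limit need not be the average [1, Thm. 7]. In both cases, privacy refers to the shares sent by one agent in one round.

In this paper, we keep that memory and message format, which we call *share-only*, and strengthen both theorems. Let $N$ be the number of agents, $D$ the diameter and $d_{max}$ the largest node degree.

1. For every degree vector, the exact average is reached in $O(D+d_{max}\log d_{max})$ rounds. A fixed passive adversary that reads at most $p_i$ outgoing links of each uncorrupted agent learns only component sums, over the whole run (Theorem 1).
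2. Suppose each $p_i$ is below half the node degree, and the field is real or sufficiently large. We characterize the graphs on which whole-run privacy is possible when an eavesdropper may change its links in every round (Theorem 2).
3. Over such fields, a random schedule of $O(D+\log^2(N/\varepsilon))$ rounds works for every degree vector. It is private with probability $1-\varepsilon$ against any given coalition that respects the degrees (Theorem 3). Against taps on single directions of links, $d_{max}-1$ rounds can be necessary over finite fields, even at diameter three (Theorem 4).

Compared with [3]–[5], the difficulty is that there is no room for a mask. With longer messages, one could run edge masking beside a separate Shamir backup. Here an agent holds $p_i+1$ numbers, the adversary sees $p_i$ combinations of them, and the one remaining combination is occupied by the state. Our agents therefore take turns handing their values to their neighbors, and create masks while they hold nothing. The hand-over uses Lagrange weights, as in share redistribution [9]. Renewing shares against a moving adversary is an idea from proactive security [10].

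The results concern a new algorithm, not the iteration of [1]. Unlike that iteration, it needs $N$, a spanning tree and a schedule, all independent of the data. We protect the initial states and do not claim to hide the average.

Section II collects preliminaries and Section III states the problem. Section IV gives the algorithms and main results, which are proved in Section V. Section VI works through an example, and Section VII concludes.

**Notations:** The field $\mathbb F$ is either $\mathbb R$ or $\mathbb F_q$ with $q>N$ prime. For $\mathbb F=\mathbb R$ we read $1/q$ as $0$. A *random symbol* is uniform over $\mathbb F_q$, or centered Gaussian with variance $\sigma^2$ over $\mathbb R$. The average of $x\in\mathbb F^N$ is $N^{-1}\sum_i x_i$. For integer data in $[0,B]$ and $q>NB$, it determines the ordinary average. The unit vectors of $\mathbb F^N$ are $e_i$, and $\mathbb N$ contains $0$.

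## II. Preliminary

The network is a connected simple undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N\ge2$ agents. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i=|\mathcal N_i|$. Each edge gives two *arcs*, and the arc $(i,j)$ carries messages from $i$ to $j$. Rounds $t=0,1,\dots$ are synchronous. Each agent draws its own independent random symbols. An *execution* is specified by the initial states and the values of all random symbols.

### A. Partitions and cuts

We use two known facts, proved in the Appendix for completeness.

**Lemma 1** (Lovász [11]). *For $m\ge1$, any set of agents can be split into $m$ possibly empty parts so that each member $i$ has at most $d_i/m$ neighbors in its own part.*

**Lemma 2** (Cut-and-paste; cf. [12]). *Suppose an algorithm brings all states to the average at time $T\le\infty$ in every execution, where $T=\infty$ means in the limit. Let $\emptyset\ne A\subsetneq\mathcal V$. If two executions carry the same messages between $A$ and $\mathcal V\setminus A$ in all rounds $t<T$, then they have the same value of $\sum_{i\in A}x_i(0)$.*

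### B. Secret sharing schemes

Let $p\in\mathbb N^N$, and let $\mathcal P_i$ be the space of polynomials of degree at most $p_i$. Agent $i$ assigns distinct keys $s_{ij}\in\{1,\dots,d_i\}$ to its neighbors. In Shamir's scheme [13], the secret is $f(0)$ for some $f\in\mathcal P_i$ whose other coefficients are random, and neighbor $j$ receives $f(s_{ij})$. We call
$$k_i=d_i-p_i$$
the *slack* of agent $i$.

For $O\subseteq\mathcal N_i$, let $\Lambda_i(O)$ be the affine space of vectors $(\lambda_{ij})_{j\in\mathcal N_i}$ that are supported on $O$ and satisfy
$$\sum_j\lambda_{ij}f(s_{ij})=f(0)\qquad\text{for all }f\in\mathcal P_i. \tag{1}$$
By Lagrange interpolation, it is nonempty if $|O|\ge p_i+1$.

For $H\subseteq\mathcal N_i$ with $|H|\ge k_i$, put
$$h_{i,H}(\theta)=\prod_{j\in\mathcal N_i\setminus H}\Big(1-\frac{\theta}{s_{ij}}\Big)\in\mathcal P_i. \tag{2}$$
Then $h_{i,H}(0)=1$, and $h_{i,H}(s_{ij})\neq0$ exactly when $j\in H$.

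A *generic* point of an affine space is drawn uniformly over $\mathbb F_q$, and from a fixed density over $\mathbb R$. Different generic points are drawn independently. By the Schwartz–Zippel lemma [14], a nonzero polynomial of degree $n$ vanishes at a generic point with probability at most $n/q$.

## III. Problem Formulation

### A. Privacy degree

**Definition 1** (Share-only algorithm). An algorithm is *share-only* if it has the following form.

- The private memory of agent $i$ at time $t$ is one polynomial $f_i(\cdot,t)\in\mathcal P_i$, and its state is $x_i(t)=f_i(0,t)$.
- In round $t$, it sends to each neighbor $j$ only the share $r_{ij}(t)=f_i(s_{ij},t)$.
- It computes $f_i(\cdot,t+1)$ from $f_i(\cdot,t)$, the shares just received, fresh random symbols, the time, and public parameters that are independent of the data.

Any $p_i+1$ shares of round $t$ thus restore the entire private memory of the sender.

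**Definition 2** (Exact privacy degree). A share-only algorithm has *exact privacy degree* $p$ if the following holds for every initial condition and all $i,t$. The nonconstant coefficients of $f_i(\cdot,t)$ are independent random symbols, jointly independent of $x_i(t)$.

This is a precise form of the one-round property in [1]. Any $p_i$ shares of one round are then independent of $x_i(t)$ over $\mathbb F_q$, and compatible with every value of $x_i(t)$ over $\mathbb R$.

### B. Problem of privacy over the whole run

All adversaries are passive and know the public parameters.

**Definition 3** (Adversaries). A *fixed adversary* is a coalition $C\subseteq\mathcal V$, possibly empty, together with a set $F$ of tapped arcs. The set $F$ contains all arcs into and out of $C$, and at most $p_i$ arcs leaving each $i\notin C$. Its *view* consists of the initial states and random symbols of $C$, and all shares ever sent on $F$. It is *two-way* if $F$ is closed under reversal of arcs.

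A *roaming eavesdropper* selects in every round at most $p_i$ arcs leaving each agent $i$, depending on what it has seen so far. Its view consists of its selections and the shares read.

A coalition with no additional taps is two-way. For a fixed adversary, let $\mathcal G_F$ be the graph on $\mathcal V$ formed by the edges with at least one untapped direction. Set
$$Z_F=\operatorname{span}\{e_j-e_i:\ (i,j)\text{ is an arc outside }F\}.$$
This is the space of vectors that sum to zero on every component of $\mathcal G_F$. Members of $C$ are isolated in $\mathcal G_F$, so these vectors vanish on $C$. Let $Z$ be the space of all vectors with sum zero.

**Definition 4** (Privacy). Fix the public parameters. An algorithm is *private* against a fixed adversary if, whenever two initial conditions satisfy $x-x'\in Z_F$, the total variation distance between the two views is

- zero, over $\mathbb F_q$;
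- at most $c\|x-x'\|/\sigma$, over $\mathbb R$, with $c$ independent of $x,x',\sigma$.

Privacy against a roaming eavesdropper is defined with $Z$ in place of $Z_F$.

Thus a fixed adversary learns at most the component sums, and a roaming eavesdropper at most the average.

**Problem 1.** Find a private share-only algorithm and a finite time $T$ such that, in every execution,
$$x_i(T)=\frac1N\sum_{j}x_j(0)\qquad\text{for all }i\in\mathcal V. \tag{3}$$

**Remark 1.** If $p_i<d_i$ and $i\notin C$, then $i$ has an untapped outgoing arc. Privacy therefore leaves every value of $x_i(0)$ possible. A coalition with more than $p_i$ neighbors of $i$ reads that agent's memory by design. Our results apply to such a coalition after enlarging it, repeatedly, by every agent whose threshold it exceeds.

## IV. Algorithms and Main Results

The algorithm has a masking stage followed by an averaging stage.

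### A. Encoding functions

During masking, agent $i$ carries the value
$$z_i(t)=\varphi_{i,t}\big(f_i(\cdot,t)\big),$$
where $\varphi_{i,t}$ is a public linear functional on $\mathcal P_i$. The *default* functional is $\varphi(f)=f(0)$. An agent using $\varphi=0$ is *empty*.

To *encode* $z$ under $\varphi$, the agent sets $f=zf^\circ+\sum_\ell\omega_\ell g_\ell$. Here $f^\circ$ is a public polynomial with $\varphi(f^\circ)=1$, the $g_\ell$ form a public basis of $\ker\varphi$, and the $\omega_\ell$ are fresh random symbols. If $\varphi=0$, then $z$ must be zero and the first term is omitted. Every solution of $\varphi(f)=z$ arises for some values of the $\omega_\ell$.

For the default functional we take $f^\circ=1$ and the basis $\theta,\dots,\theta^{p_i}$. For $\varphi=0$ we take the basis $1,\theta,\dots,\theta^{p_i}$.

### B. Update law

With public weights $w_{ij}(t)$, a masking round computes
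$$z_i(t+1)=z_i(t)+\sum_{j\in\mathcal N_i}\big(w_{ji}(t)r_{ji}(t)-w_{ij}(t)r_{ij}(t)\big) \tag{4}$$
and encodes the result under $\varphi_{i,t+1}$. Unless stated otherwise, weights are zero and functionals are the default.

In round $0$, every agent encodes $z_i(0)=x_i(0)$. Agents with $k_i\le0$ use $w_{ij}(0)=1$ for all neighbors $j$.

The remaining masking rounds come in pairs. An *epoch* $(S,\lambda,b)$ is given by a set $S$ of *active* agents and, for each $i\in S$, vectors $\lambda_i\in\Lambda_i(\mathcal N_i\setminus S)$ and $b_i\in\mathbb F^{\mathcal N_i}$.

1. *Hand-over round.* Each $i\in S$ uses $w_{ij}=\lambda_{ij}$.
2. *Mask round.* Each $i\in S$ is empty and uses $w_{ij}=b_{ij}$.

This is well defined. In the first round an active agent accepts nothing, and by (1) it gives away exactly its value.

The averaging stage uses a rooted spanning tree of height at most $D$. An agent *relays* its state $x_i$ by using the polynomial $x_i+g$ in one round and $x_i-g$ in the next. Here $g(0)=0$, and the other coefficients of $g$ are fresh random symbols. The mean of the two shares on any arc is $x_i$. All other encodings in this stage are fresh default encodings.

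1. Level by level from the deepest, the nonroot agents relay. Each parent adds to its state half of every share relayed by its children. In the last such update, the root also divides by $N$.
2. Level by level from the root, agents with children relay. Each child overwrites its state with half of the first share, and then adds half of the second.

### C. Schedule selection

A schedule lists the epochs that follow round $0$. Generic weights are public parameters.

**Schedule 1.** For $a\in\mathbb N$, let $\mathcal V_a=\{i:2^a\le k_i<2^{a+1}\}$. Let $\kappa\le1+\log_2d_{max}$ be the number of nonempty classes. Split each of them by Lemma 1 into $\lfloor d_{max}/2^a\rfloor+1$ parts. For each part $S$ of $\mathcal V_a$, fix $\lambda$. Run the epochs with $b_{ij}=s_{ij}^{\ell}$ for $\ell=0,\dots,2^{a+1}-2$, and then the epoch $(S,\lambda,\lambda)$.

**Schedule 2** (for $p_i<d_i/2$). Color $\mathcal G$ properly with at most $d_{max}+1$ colors. A *sweep* runs one epoch for each color class, with new generic $\lambda_i,b_i\in\Lambda_i(\mathcal N_i)$. Run $2(N-1)$ sweeps.

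**Schedule 3.** Let $m=1+\lfloor\max_{k_i\ge1}d_i/k_i\rfloor$, where an empty maximum is zero. Split $\{i:k_i\ge1\}$ by Lemma 1 into $m$ parts. For each part $S$, fix $\lambda$. Run one epoch with generic $b_i\in\mathbb F^{\mathcal N_i}$, and then the epoch $(S,\lambda,\lambda)$.

In these three schedules, an active agent $i$ has fewer than $k_i$ active neighbors. It therefore has at least $p_i+1$ inactive ones, so $\lambda_i$ exists. The last schedule drops this requirement and lets an agent keep part of its value.

**Schedule 4.** Given $\varepsilon\in(0,1)$, put $K=\lceil\log_2(8N/\varepsilon)\rceil$ and run $4K^2$ modified epochs. In each, public coins make every agent with $k_i\ge1$ active independently with probability $1/K$.

For $i\in S$, let $O_i=\mathcal N_i\setminus S$. Choose $c_i$ generically among the vectors in $\mathbb F^{\mathcal N_i}$ with sum one, subject to being supported on $O_i$ if $k_i>K$ and $O_i\neq\emptyset$. In the two rounds, agent $i$ uses the functionals
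$$\varphi_i(f)=\sum_{j\in\mathcal N_i}c_{ij}f(s_{ij}),\qquad \varphi_i'(f)=\sum_{j\in\mathcal N_i\cap S}c_{ij}f(s_{ij}). \tag{5}$$
Its weights toward $j\in O_i$ are $c_{ij}$ in the first round and $-c_{ij}$ in the second.

Both encodings in (5) are possible. The first functional satisfies $\varphi_i(1)=1$. By (4), the value to be encoded in the second round is $\varphi'_i$ of the first polynomial.

We can now state the main results.

**Theorem 1** (Arbitrary privacy degree). *For every connected graph and every $p\in\mathbb N^N$, Schedule 1 gives a share-only algorithm of exact privacy degree $p$ that achieves (3) with*
$$T\le4D+8\kappa\,d_{max}+1.$$
*It is private against all fixed adversaries.*

**Remark 2.** This removes the common-degree hypothesis of [1, Thm. 6], and replaces the limit of [1, Thm. 7] by the exact average. Each agent uses $d_i$ fixed keys, with no handshake between rounds. In exact real arithmetic, increasing $\sigma$ affects neither $T$ nor (3).

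A *$p$-cut* is a partition of $\mathcal V$ into two nonempty sets in which every agent $i$ has at most $p_i$ neighbors on the other side.

**Theorem 2** (Roaming eavesdropper). *Let $p_i<d_i/2$ for all $i$.*

*(i) Suppose $\mathcal G$ has no $p$-cut. Schedule 2 gives a share-only algorithm of exact privacy degree $p$ that achieves (3) with $T\le4D+4N(d_{max}+1)$. With probability at least $1-c_0/q$ over the public weights, it is private against all roaming eavesdroppers. The constant $c_0$ depends only on $\mathcal G$ and $p$.*

*(ii) If $\mathcal G$ has a $p$-cut, no algorithm that reaches the average in every execution is private against all roaming eavesdroppers.*

**Remark 3.** Stiebitz [15] proved that if $d_i\ge a_i+b_i+1$ for nonnegative integers $a_i,b_i$, then $\mathcal V$ splits into nonempty sets $A,B$ such that each $i\in A$ has at least $a_i$ neighbors in $A$ and each $i\in B$ has at least $b_i$ neighbors in $B$. Taking $a_i=b_i=\max(k_i,0)$ shows that a $p$-cut exists whenever all $p_i>d_i/2$. The proof of (ii) does not use $p_i<d_i/2$. Hence, over $\mathbb R$ or a sufficiently large field, feasibility is settled for every $d$-regular graph and every common degree other than $d/2$.

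For coalitions, the running time can be brought close to the order of the diameter.

**Theorem 3** (Collusion). *Let $p\in\mathbb N^N$ be arbitrary, and fix a two-way adversary before the public parameters are drawn.*

*(i) Schedule 3 has exact privacy degree $p$, achieves (3) with $T\le4D+4m+1$, and is private with probability at least $1-N/q$. If all $p_i<d_i/2$, then $T\le4D+9$.*

*(ii) Let $\mathbb F=\mathbb R$ or $q\ge10NK^2/\varepsilon$. Schedule 4 is share-only, achieves (3) with $T\le4D+8K^2+1$, and is private with probability at least $1-\varepsilon$.*

**Remark 4.** There are finitely many fixed adversaries, so over $\mathbb R$ part (i) holds almost surely against all two-way adversaries at once. Part (ii) keeps recovery from any $p_i+1$ shares, but we do not claim Definition 2 for it.

**Theorem 4** (Lower bounds).

*(i) If $\mathcal G_F$ is disconnected, in particular if $C\ne\emptyset$, every algorithm that reaches the average in every execution reveals all component sums of $\mathcal G_F$.*

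*(ii) Every algorithm achieving (3) has $T\ge D$.*

*(iii) For $1\le p_0<d$, there is a $d$-regular graph of diameter at most $3$ with the following property. Every share-only algorithm over $\mathbb F_q$, linear or not, that has all $p_i=p_0$, achieves (3) and is private against all fixed adversaries has $T\ge d-p_0$.*

Thus the leakage in Theorem 1 is the least possible for every nonempty coalition covered by Definition 3. Its running time is optimal in the worst case up to a factor $O(\kappa)$. On the graphs in (iii) with $p_0\le d/2$, we have $\kappa=1$ and the optimal time is $\Theta(d)$.

## V. Convergence and Privacy Analysis

### A. Convergence and silent executions

The transfers in (4) cancel when summed over $i$, so masking preserves $\sum_iz_i$. It ends with default functionals, and hence with $x=z$. The upward pass brings the sum to the root, and the downward pass copies the average to every agent. This proves (3), with at most $4D$ rounds of averaging.

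In Schedule 1, a nonempty class $\mathcal V_a$ has $2^a\le d_{max}$, and it takes
$$\big(\lfloor d_{max}/2^a\rfloor+1\big)\,2^{a+2}\le8d_{max}$$
rounds. Schedules 2, 3 and 4 take at most $4(N-1)(d_{max}+1)$, $4m$ and $8K^2$ rounds. If all $p_i<d_i/2$, then $m=2$. Adding round $0$ gives the stated times.

Under Schedules 1–3, the nonconstant coefficients of each polynomial are fresh, except in the second round of a relay. There they are the negatives of coefficients drawn independently of the unchanged state. So Definition 2 holds, and it remains to prove privacy.

Fix the public parameters and the tapped arcs of every round. The view is then a linear function of $(x(0),\omega)$, where $\omega$ lists all random symbols. Call an execution, or a part of one, *silent* if its view is zero.

**Lemma 3.** *Suppose that for every $\delta\in Z_F$ the masking stage can go silently from $z=\delta$ to $z=0$. Then the algorithm is private against the fixed adversary. If the same holds for every $\delta\in Z$ and every permitted sequence of roaming selections fixed in advance, the algorithm is private against all roaming eavesdroppers.*

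*Proof.* Once $z=0$, set all remaining random symbols to zero. All later polynomials vanish, so we obtain a silent execution $(\delta,\omega_\delta)$. By choosing it on a basis, we may take $\omega_\delta$ linear in $\delta$.

The view of $(x+\delta,\omega)$ equals the view of $(x,\omega-\omega_\delta)$. Translation by $\omega_\delta$ preserves the uniform law. It changes the Gaussian law by at most $\|\omega_\delta\|/\sigma$ in total variation. This proves the first claim.

For a roaming eavesdropper, condition on its own coins, if any. Split an event about its view according to the sequence of selections. Each piece is an event about the shares on that fixed sequence, since these shares determine whether the strategy selects the sequence. The distance is therefore at most the sum of the distances for the finitely many fixed sequences. ∎

In the silent executions below, the members of $C$ have zero polynomials and zero random symbols, and $z$ vanishes on $C$. This is consistent because all shares sent to $C$ are zero.

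Call a polynomial of agent $i\notin C$ *hidden* in a round if it vanishes at the keys of the tapped arcs leaving $i$. By (2), each round has a hidden polynomial $h_i$ with $h_i(0)=1$. An agent with the default functional can therefore always stay silent by using $z_ih_i$.

**Lemma 4.** *Consider an epoch $(S,\lambda,b)$, and let $h_i$ be as above for its first round. Define a linear map $P$ by*
$$Pe_i=\sum_j\lambda_{ij}h_i(s_{ij})e_j\ \ (i\in S\setminus C),\qquad Pe_i=e_i\ \ \text{otherwise}. \tag{6}$$
*For any polynomials $g_i\in\mathcal P_i$ hidden in the second round, call*
$$u=\sum_{i\in S\setminus C}\ \sum_{j\in\mathcal N_i}b_{ij}\,g_i(s_{ij})(e_j-e_i) \tag{7}$$
*a mask of the epoch.*

*(i) The epoch can go silently from $z$ to $Pz+u$.*

*(ii) For a fixed adversary, consider consecutive epochs $(S,\lambda,b^1),\dots,(S,\lambda,b^n),(S,\lambda,\lambda)$. They can go silently from $z$ to $z+u_1+\dots+u_n$, where $u_\ell$ is any mask of the $\ell$-th epoch.*

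*(iii) For a fixed adversary, round $0$ can silently add any linear combination of the vectors $e_j-e_i$ with $k_i\le0$ and $(i,j)\notin F$.*

*Proof.* (i) Use $z_ih_i$ in the first round. In the second round, the active agents are empty and may use $g_i$, while the others use hidden default encodings. Substitution in (4) gives the claim.

(ii) Use the same $h_i$ throughout. Since $\lambda_i$ is supported outside $S$, we have $P^2=P$. Put $y=z+u_1+\dots+u_n$. By (i), we can reach $Py$ after the last hand-over round. In the last mask round take $g_i=-y_ih_i$. By (1), $\sum_j\lambda_{ij}h_i(s_{ij})=1$, so the resulting mask is
$$\sum_{i\in S\setminus C}y_i(e_i-Pe_i)=y-Py.$$

(iii) If $p_i\ge d_i$, a polynomial in $\mathcal P_i$ can have constant term $z_i$, vanish at the tapped keys, and take arbitrary values at the other keys. ∎

### B. Case of a fixed adversary

*Proof of Theorem 1.* Let $i\notin C$ have $k_i\ge1$. Let $H$ be the set of neighbors $j$ with $(i,j)\notin F$. Then $|H|\ge k_i$. Put $h_i=h_{i,H}$.

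Given arbitrary values $(y_j)_{j\in H}$, interpolate a polynomial $\psi$ of degree at most $|H|-1$ with $\psi(s_{ij})=y_j/h_i(s_{ij})$ for $j\in H$. Grouping its monomials, write
$$\psi=\sum_{\ell=0}^{k_i-1}\theta^\ell\psi_\ell,\qquad \deg\psi_\ell\le|H|-k_i.$$
Each $h_i\psi_\ell$ has degree at most $(d_i-|H|)+(|H|-k_i)=p_i$, and is hidden.

Schedule 1 gives agent $i$ an epoch with $b_{ij}=s_{ij}^\ell$ for every $\ell<k_i$. Use $g_i=h_i\psi_\ell$ in that epoch, and $g_i=0$ for larger $\ell$. The contributions of agent $i$ to these masks add up to
$$\sum_{j\in H}h_i(s_{ij})\psi(s_{ij})(e_j-e_i)=\sum_{j\in H}y_j(e_j-e_i).$$

These choices can be made separately for all agents. By Lemma 4(ii) and (iii), the masking stage can therefore silently add any combination of the vectors $e_j-e_i$ over untapped arcs. In particular, it can add $-\delta$ to $\delta\in Z_F$. Lemma 3 completes the proof. ∎

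### C. Case of a roaming eavesdropper

When the taps change between the two rounds of an epoch, a hand-over can no longer be undone as in Lemma 4(ii). We track the dimension of a silently reachable space instead.

Fix a sequence of selections. By adding taps, assume that each agent $i$ has exactly $k_i$ untapped outgoing arcs in every round. For an active agent, let $H_i$ and $H_i'$ be the corresponding neighbor sets in the two rounds of an epoch. Since $k_i>d_i/2$,
$$H_i\cap H_i'\ne\emptyset. \tag{8}$$

Let $P$ be the map (6) for $\lambda_i$ and $h_{i,H_i}$. Let $P'$ be the same map for $b_i$ and $h_{i,H'_i}$. Both are sum-preserving projections onto the coordinate subspace $\mathbb F^{\mathcal V\setminus S}$. Taking $g_i$ proportional to $h_{i,H_i'}$ in (7) gives every combination of the vectors $P'e_i-e_i$, and these span $\ker P'$.

Start with $U=\{0\}$, and in each epoch replace $U$ by
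$$U'=PU\oplus\ker P'. \tag{9}$$
Then $U\subseteq Z$. By Lemma 4(i), every vector in $U$ is silently reachable from the initial condition $0$.

**Proposition 1.** *If $\mathcal G$ has no $p$-cut, then $U=Z$ at the end of Schedule 2, except with probability at most $2N^2(N+1)/q$.*

*Proof.* By (9),
$$\dim U'=\dim U+|S|-\dim(U\cap\ker P)\ge\dim U.$$
Equality holds exactly when $\ker P\subseteq U$. In that case we say that the epoch *stalls*.

Give agent $i$ the *position* $\xi_i=e_i+U$ in $\mathbb F^N/U$. Then $U=Z$ exactly when all positions coincide. An epoch stalls exactly when
$$\xi_i=\sum_{j\in H_i}\lambda_{ij}h_{i,H_i}(s_{ij})\,\xi_j\qquad\text{for all }i\in S. \tag{10}$$

In a stalling epoch, put $W=PU$. Then $U=W\oplus\ker P$ and $U'=W\oplus\ker P'$. The maps $P$ and $P'$ thus identify the two quotients with $\mathbb F^{\mathcal V\setminus S}/W$. Under this identification, inactive agents keep their positions, and an active agent $i$ takes the position
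$$\sum_{j\in H'_i}b_{ij}h_{i,H'_i}(s_{ij})\,\xi_j. \tag{11}$$
Active agents are pairwise nonadjacent, so we may update them one at a time.

For $j\in H_i$, take the Lagrange weights supported on the $p_i+1$ neighbors in $(\mathcal N_i\setminus H_i)\cup\{j\}$. They lie in $\Lambda_i(\mathcal N_i)$ and make the right side of (10) equal to $\xi_j$. Hence, unless the positions in $H_i$ all coincide, that side is a nonconstant affine function of $\lambda_i$. It then equals any prescribed point with probability at most $1/q$. The same applies to (11) as a function of $b_i$.

We exclude two kinds of events.

- The equation in (10) holds for an active agent $i$, although the positions in $H_i$ do not all coincide.
- In a stalling epoch, the positions in $H_i'$ do not all coincide, but (11) equals the current position of some agent.

Each weight vector is independent of the earlier ones, and there are fewer than $2N^2$ activations. The excluded events therefore have total probability at most $2N^2(N+1)/q$.

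Outside these events, an active agent $i$ in a stalling epoch has two properties.

(a) Before its update, it shares its position with all $k_i$ agents in $H_i$.

(b) It either stays where it is or moves to an unoccupied position. Indeed, if the positions in $H'_i$ coincide, they equal $\xi_i$ by (8) and (a).

Suppose all epochs of two consecutive sweeps stall. An agent that moves in the first sweep is alone at its new position. By (b), it remains alone until its activation in the second sweep, which contradicts (a).

So nobody moves in the first sweep. By (a), every agent $i$ then has at least $k_i$ neighbors at its own position, and at most $p_i$ elsewhere. If there were two different positions, the agents at one of them would form one side of a $p$-cut. Hence $U=Z$.

Every pair of sweeps thus increases $\dim U$ until $U=Z$. Since $\dim Z=N-1$, the schedule is long enough. ∎

*Proof of Theorem 2.* The number of selection sequences is finite and independent of $q$. By a union bound, the conclusion of Proposition 1 holds for all of them with probability at least $1-c_0/q$.

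Fix a sequence and $\delta\in Z$. Lemma 4(i) with zero masks takes $\delta$ silently to some $y\in Z$. Since $U=Z$, there is also a silent execution from $0$ to $y$. Their difference goes silently from $\delta$ to $0$, and Lemma 3 gives (i).

For (ii), the eavesdropper taps all arcs across the $p$-cut in every round. Take agents $i,j$ on opposite sides. By Lemma 2, the initial conditions $0$ and $e_i-e_j\in Z$ never produce the same view. ∎

### D. Case of collusion

*Proof of Theorem 3.* Choose a rooted spanning tree in each component of $\mathcal G_F$, and let $\pi(i)$ be the parent of a nonroot $i$. The vectors $e_{\pi(i)}-e_i$ form a basis of $Z_F$. Since the adversary is two-way, every arc $(i,\pi(i))$ is untapped.

For $i\notin C$ with $k_i\ge1$, choose a set $H_i$ of exactly $k_i$ neighbors reached by untapped arcs. Include $\pi(i)$ if $i$ is not a root, and put $h_i=h_{i,H_i}$.

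We shall find a vector $v_i\in Z_F$ for each nonroot $i$, such that the masking stage can silently add any combination of the $v_i$. By Lemma 3, privacy follows if they form a basis. For $k_i\le0$, Lemma 4(iii) provides $v_i=e_{\pi(i)}-e_i$.

(i) For $k_i\ge1$, Lemma 4(ii) provides
$$v_i=\sum_{j\in H_i}b_{ij}h_i(s_{ij})(e_j-e_i).$$
The determinant of the $v_i$ in the above basis is a polynomial of degree at most $N$ in the weights. If each $b_i$ is the unit vector at $\pi(i)$, each $v_i$ is a nonzero multiple of $e_{\pi(i)}-e_i$. The polynomial is therefore nonzero, and it vanishes with probability at most $N/q$.

(ii) First draw the active sets. Call an epoch *good* for a nonroot $i$ with $k_i\ge1$ if $i$ is active and one of the following holds:

- $k_i\le K$ and no member of $H_i$ is active;
- $k_i>K$ and $\pi(i)$ is inactive.

Each epoch is good for $i$ with probability at least $K^{-1}(1-1/K)^K\ge1/(4K)$. So $i$ has no good epoch with probability at most $e^{-K}$.

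For $i\notin C$ with $k_i>K$, the probability that all of $H_i$ is active in some epoch is at most $4K^2K^{-K-1}$. This is at most $2^{-K}$ because $K\ge4$. Excluding both events for all agents costs at most $2N2^{-K}\le\varepsilon/4$.

Now draw the weights. For each active $i\notin C$, the permitted support of $c_i$ meets $H_i$. Thus $\varphi_i(h_i)$ is an affine function of $c_i$ that is not identically zero. Assume for now that all these values, at most $4NK^2$ in number, are nonzero.

In the first round of an epoch, let such an agent use $f=z_ih_i/\varphi_i(h_i)$. In the second round it may use $f-\alpha_ih_i$. Here $\alpha_i=0$ is always allowed, and every $\alpha_i$ is allowed if $\varphi'_i(h_i)=0$. Both polynomials are hidden. The weights of the two rounds are opposite, so the net change of $z$ caused by agent $i$ is
$$\alpha_i\sum_{j\in O_i}c_{ij}h_i(s_{ij})(e_j-e_i). \tag{12}$$

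In a good epoch, $\varphi'_i(h_i)=0$. For $k_i\le K$ this holds because $h_i$ vanishes at the keys of all active neighbors. For $k_i>K$ it holds because $c_i$ is supported on $O_i$.

Let $v_i$ be the sum in (12) for the first good epoch of $i$. In that epoch $\pi(i)\in O_i$, so the unit vector at $\pi(i)$ is a permitted value of $c_i$. As in (i), the determinant of the $v_i$ is a nonzero polynomial of degree at most $N$.

The probability that this determinant or some $\varphi_i(h_i)$ vanishes is at most $(4NK^2+N)/q\le\varepsilon/2$. The total failure probability is less than $\varepsilon$. ∎

### E. Lower bounds

*Proof of Theorem 4.* Part (i) is Lemma 2 applied to each component, since all arcs between components are tapped. Part (ii) holds because $x_i(T)$ cannot depend on initial states at distance greater than $T$ from $i$.

For (iii), take a hub and $d$ disjoint cliques $Q_1,\dots,Q_d$, each with $d$ agents. Join every two cliques by one edge, and join every clique to the hub by one edge, so that each clique member has exactly one outside edge. The graph is $d$-regular and has diameter at most $3$.

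Put $k=d-p_0$ and $C=\emptyset$. Tap every arc that leaves a clique, and the $p_0$ arcs from the hub to $Q_{k+1},\dots,Q_d$. This is a fixed adversary because $p_0\ge1$. The hub and $Q_1,\dots,Q_k$ form one component of $\mathcal G_F$.

For each $y\in\mathbb F_q^k$, choose an initial condition $x^y\in Z_F$ whose sum over $Q_\ell$ is $y_\ell$ for $\ell\le k$. This is possible by giving the hub the value $-\sum_\ell y_\ell$. Fix a view that has positive probability under the initial condition $0$. By privacy, each $x^y$ has an execution with this view. Choose one for each $y$.

In every round, the hub's state and its $p_0$ tapped shares determine its polynomial. If $T<k$, two of the $q^k$ chosen executions have the same hub states in rounds $0,\dots,T-1$. They then carry the same messages across the boundary of every clique in those rounds. Lemma 2 forces their vectors $y$ to be equal, a contradiction. ∎

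## VI. Example

Take the cycle $1,2,3,4$ with all $p_i=1$, and let $C=\{4\}$. Agents $1$ and $3$ each give key $1$ to agent $2$ and key $2$ to agent $4$. Agent $4$ thus sees one of the two coordinates of each of their memories in every round.

Let $S=\{1,3\}$. The hand-over weights are $(2,-1)$, since $f(0)=2f(1)-f(2)$. The hidden polynomial is $h(\theta)=1-\theta/2$, so (6) gives $Pe_1=Pe_3=e_2$. In other words, the hand-over merges everything unknown to agent $4$ into the value of agent $2$.

Agents $1$ and $3$ are now empty. With weights $(1,1)$ and polynomials $2\alpha h$ and $2\beta h$, they create the mask
$$\alpha(e_2-e_1)+\beta(e_2-e_3).$$
These masks fill $Z_F$. Over the whole run, agent $4$ therefore learns only $x_1(0)+x_2(0)+x_3(0)$, which already follows from the average and its own state.

## VII. Conclusion and Future Work

One polynomial per agent and one share per arc and round suffice for exact average consensus with arbitrary privacy degrees. Every agent with $p_i<d_i$ remains recoverable from $p_i+1$ neighbors, and fixed coalitions that respect the degrees learn only what is unavoidable. When all $p_i<d_i/2$ and the field is real or sufficiently large, $p$-cuts are the only obstruction to privacy against a roaming eavesdropper.

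We do not know whether the factor $\kappa$ in Theorem 1 or the squared logarithm in Theorem 3 is needed. The roaming problem remains open on graphs without a $p$-cut in which some agents have $p_i\ge d_i/2$. It would also be useful to find the least leakage to coalitions that exceed some thresholds, and to treat agents that send false shares.

## Appendix

### A. Proof of Lemma 1

Choose a partition that minimizes the number of edges inside parts. Some part contains at most $d_i/m$ neighbors of $i$. If the part of $i$ contained more, moving $i$ would reduce the number of such edges. ∎

### B. Proof of Lemma 2

Form a third execution by taking the initial states and random symbols of $A$ from the second execution, and all others from the first. By induction on the rounds, the same messages cross the cut, the agents in $A$ behave as in the second execution, and the others behave as in the first.

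An agent outside $A$ therefore reaches the same value in the first and third executions, so their initial sums agree. Their initial states agree outside $A$, and the claim follows. ∎
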